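# Portfolio Optimization under a Continuously Monitored Quantile Constraint: the Critical Level $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study portfolios that must satisfy a quantile constraint at every date. Given the current information, and under the strategy actually followed, the fund must keep a fraction $\beta$ of its current value over a fixed or rolling horizon with probability at least $p$. Wealth is assumed continuous and non-negative, with a Sharpe ratio bounded from above. The market may be incomplete and the investor may be large.

Each of these constraints ignores the size of the losses beyond the quantile. We prove that, for $p>1-1/e$, they jointly force the log-returns to have exponential tails on the scale of the limit $\log(1/\beta)$, whatever the bound on the Sharpe ratio. In the Black–Scholes model this fails for every $p\le 1-1/e$. Above the critical level, a quantile hedging constraint with a constant target, renewed at each date with the target capped at current wealth, is therefore equivalent to the almost sure constraint.

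For a zero risk premium we find the optimal tail exponent and an explicit bound on the expected shortfall, below $2.07$ times the limit when $p=99\%$. In the Black–Scholes model without risk premium we also solve the renewed hedging problem and give its price in closed form.

**Keywords:** Quantile Hedging Constraints; Dynamic Value-at-Risk; Azéma–Yor Martingales; BMO.

*AMS Subject Classification* Primary, 91G10, 60G44; Secondary, 91G70, 93E20.

# 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\le T}$. Consider a fund whose discounted wealth is

$$Y_t=y+\int_0^t\mu_r\,dr+\int_0^t\sigma_r^\top dW_r\ \ge 0,\qquad t\le T,\tag{1.1}$$

where $y>0$ and $(\mu,\sigma)$ depends on the manager's strategy. Bouveret (2018) maximizes an expected reward over such processes under the quantile hedging constraint of Föllmer & Leukert (1999),

$$\mathbb P[Y_T\ge g]\ge p.\tag{1.2}$$

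Building on Bouchard et al. (2009, 2010), she adds the conditional probability of success to the state variables. One of her main results identifies the value at $p=1$, under a comparison assumption, with the value $V_1$ of the problem constrained by $Y_T\ge g$ almost surely. Among the extensions she mentions constraints imposed at several dates.

A constraint imposed only at time $0$ lets the manager abandon the worst scenarios. Basak & Shapiro (2001) showed that it can increase the largest losses, and Armstrong & Brigo (2019) that it does not restrain a trader with limited liability. Risk limits, however, are re-evaluated as time passes. We therefore study, for a horizon $h\in(0,T]$ and $\beta\in(0,1]$, the Value-at-Risk (VaR) limit

$$\mathbb P\big[Y_{(t+h)\wedge T}\ge\beta Y_t\,\big|\,\mathcal F_t\big]\ge p\qquad\text{for all }t\in[0,T].\tag{L}$$

For a constant target $g>0$, we also study the renewed form of (1.2),

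$$\mathbb P[Y_T\ge g]\ge p\quad\text{and}\quad\mathbb P\big[Y_T\ge g\wedge\beta Y_t\,\big|\,\mathcal F_t\big]\ge p\quad\text{for all }t\in[0,T].\tag{H}$$

In (H) the target is lowered after losses, so a manager in difficulty can always comply from then on by moving to cash. The question is whether such constraints control the tail that each of them ignores.

Yiu (2004), Cuoco et al. (2008) and Armstrong et al. (2020) answered a modified question. They compute VaR as if the current position were frozen over the horizon, which turns the limit into a pointwise constraint on the control. Shi & Werker (2012) repeat a VaR constraint over finitely many periods. Making VaR time-consistent is a different operation, and Ferrari et al. (2026) show in continuous time that its only time-consistent majorant is the worst-case risk measure. To our knowledge, the effect of (L) itself has not been determined.

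Two difficulties arise.

1. There is a continuum of non-convex constraints, each involving the future of the strategy. One additional state variable no longer encodes them.
2. Leverage is unrestricted. The manager may double the stakes after losses, exploit the risk premium, or postpone losses beyond a rolling horizon.

Our only structural assumption on (1.1) is $\mu\le\theta|\sigma|$ for a constant $\theta\ge0$. Put $c:=\log(1/\beta)$. We prove the following.

- **The critical level (Theorem 3.1).** If $p>1-1/e\approx63.2\%$, then (L) implies exponential tails of scale $c$ for the oscillations of $\log Y$, and a bound of order $c^2$ on its expected quadratic variation. In the Black–Scholes model the tail estimate fails for all $p\le1-1/e$. The critical level does not depend on $\theta$, $h$ or $T$.
- **Reduction to the almost sure constraint (Theorem 3.2).** If $\beta=1$ and $p>1-1/e$, then (H) is equivalent to $Y_T\ge g$. Hence $V_1$ is the value for every $p>1-1/e$. In the Black–Scholes model the equivalence fails for $p<1-1/e$.
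- **Sharp constants for $\theta=0$ (Theorem 3.3).** We find the optimal tail exponent under (L). We also bound the expected shortfall by an explicit multiple of the limit, which is optimal if withdrawals are allowed.
- **Solution of (H) in the Black–Scholes model with $\theta=0$ (Theorem 3.4).** The constraints reduce to an inequality on the quantile function of $Y_T$, and an optimal strategy exists for non-decreasing, right-continuous rewards of sublinear growth. For $\beta=1$, the price $gp$ of (1.2) becomes
$$g\,\min\Big\{1,\ \log\frac1{1-p}\Big\}.$$

Several ideas come from elsewhere. For a martingale and $h=T$, (L) is the probabilistic form of one of the $A_\infty$ conditions of Coifman & Fefferman (1974). That such conditions give *some* power tail is classical (see Kazamaki (1994) for the martingale theory). Two-sided quantile conditions are known to imply BMO (Strömberg (1979), Emery (1985)), and Theorem 3.1 is a one-sided counterpart with its exact threshold. Reducing such conditions to inequalities between a rearrangement and its average is the method of Korenovskii (2007). Our reduction uses the maximal inequality of Blackwell & Dubins (1963). Our extremal strategies are the martingales of Azéma & Yor (1979), in the form given by Carraro et al. (2012).

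Section 2 states the problem and reduces it to a deterministic inequality. Section 3 proves the main results. The appendices contain the proofs of three lemmas.

**Notations.** We fix $p\in(0,1)$ and write $\alpha:=1-p$. Processes and the filtration are constant after $T$, and stopping times at which we condition are bounded. With $\Phi$ the standard normal distribution function, we set

$$\Lambda_t(a):=\Phi\big(\Phi^{-1}(a)+\theta\sqrt t\big),\qquad a\in[0,1].$$

The quantile function $q$ of a random variable $\xi\ge0$ is taken right-continuous, and $\bar q(u):=u^{-1}\int_0^uq$. Thus $\bar q$ is non-decreasing and

$$z\le q(u)\iff\mathbb P[\xi<z]\le u,\qquad\quad\mathbb E[\xi\mathbf 1_A]\ge\mathbb P[A]\,\bar q(\mathbb P[A]).\tag{1.3}$$

# 2 Problem Statement and Problem Reduction

## 2.1 Problem statement

A *wealth process* is a process (1.1) with progressively measurable coefficients such that $\int_0^T(|\mu_t|+|\sigma_t|^2)dt<\infty$ a.s. A *market* is a family of sets $\mathcal Y(y)$, $y>0$, of wealth processes starting from $y$.

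**Standing Assumption.** There is a constant $\theta\ge0$ such that every wealth process satisfies $\mu_t\le\theta|\sigma_t|$.

This covers the large investor model of Bouveret (2018) whenever $\mu_Y\le\theta|\sigma_Y|$, in particular under her Assumption 3.1.2. It allows portfolio constraints, fees and withdrawals.

In the *Black–Scholes market*, $d=1$ and $\mathcal Y(y)$ consists of all wealth processes starting from $y$ with $\mu=\theta\sigma$. We call this market *fair* when $\theta=0$.

Let $\mathcal U(y,p)$ be the set of $Y\in\mathcal Y(y)$ satisfying (H), and $\mathcal U_1(y)$ the set of those with $Y_T\ge g$ a.s. For a non-decreasing function $f\ge0$, define

$$V(y,p):=\sup_{\mathcal U(y,p)}\mathbb E[f(Y_T)],\qquad V_1(y):=\sup_{\mathcal U_1(y)}\mathbb E[f(Y_T)],$$

with $\sup\emptyset=-\infty$. The price of the constraint is

$$v(p):=\inf\{y>0:\mathcal U(y,p)\neq\emptyset\}.$$

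**Remark 2.1.** Traded stochastic benchmarks are handled by a change of numéraire. Suppose that $\mu=\sigma^\top\lambda$ and that $dG=G\,\pi^\top(dW+\lambda\,dt)$ with $G>0$. Then

$$d(Y/G)=G^{-1}(\sigma-Y\pi)^\top\big(dW+(\lambda-\pi)dt\big).$$

The funding ratio $Y/G$ thus satisfies the Standing Assumption if $|\lambda-\pi|\le\theta$. For the growth-optimal benchmark, $\pi=\lambda$, one can take $\theta=0$.

## 2.2 Problem reduction

Given a one-dimensional $(\mathcal F_t)$-Brownian motion $B$, define $d\mathbb Q:=e^{-\theta B_T-\theta^2T/2}d\mathbb P$. Let $\mathcal S_\theta$ be the set of continuous processes $Y\ge0$ with $Y_0>0$ that are $\mathbb Q$-supermartingales for some choice of $B$. This set is stable under $Y\mapsto Y\wedge g$.

**Lemma 2.1.** *Every wealth process belongs to $\mathcal S_\theta$. In the Black–Scholes market one can take $B=W$. For any $B$, any stopping time $\tau$, $\delta>0$ and $A\in\mathcal F_{\tau+\delta}$,*

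$$\mathbb Q[A|\mathcal F_\tau]\le\Lambda_\delta\big(\mathbb P[A|\mathcal F_\tau]\big),\qquad\mathbb P[A|\mathcal F_\tau]\le\Lambda_\delta\big(\mathbb Q[A|\mathcal F_\tau]\big).$$

A *floor* is a continuous non-decreasing function $\phi$ on $[0,\infty)$ with $0\le\phi(x)\le x$. We put $\phi(\infty):=\sup\phi$. The floors in (L) and (H) are $\beta x$ and $g\wedge\beta x$. For $a\in(0,1)$, we say that $Y$ satisfies $\mathbf C(\phi,h,a)$ under a probability $\mathbb M$ if

$$\mathbb M[Y_{\tau+h}<\phi(Y_\tau)\,|\,\mathcal F_\tau]\le a\qquad\text{for all stopping times }\tau.\tag{2.1}$$

**Lemma 2.2.** *If $Y\ge0$ is continuous and adapted, and (2.1) holds at the deterministic times of a dense subset of $[0,T]$, then it holds at all stopping times.*

Both lemmas are proved in Appendix A.

We now turn the family (2.1) into an inequality for a single quantile function. The stopping time $\rho$ below allows a rolling horizon to be treated exactly like a fixed one.

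**Proposition 2.1.** *On a filtered probability space with measure $\mathbb M$, let $R\ge0$ be a continuous supermartingale with $R_0=y$, constant after $T$ and satisfying $\mathbf C(\phi,h,a)$. Set*

$$m_t:=\min_{[0,t]}R,\qquad\rho:=\inf\{t\ge h:R_t\ge\phi(m_{t-h})\}.$$

*Then $h\le\rho\le T+h$. The quantile function $q$ of $R_\rho$ satisfies $\bar q(1)\le y$, $q(a)\ge\phi(y)$ and, for all $u\in(0,1]$,*

$$q(au)\ge\phi(\bar q(u)),\qquad\quad\mathbb M[m_h<\bar q(u)]\le u.\tag{2.2}$$

**Proof.** Since $R_{T+h}=R_T\ge\phi(m_T)$, we have $\rho\le T+h$. Optional sampling gives $\bar q(1)\le y$. For $x\in[0,y]$, let $\tau_x$ be the first time at which $R=x$, and put

$$A_x:=\{\tau_x\le\rho\}\in\mathcal F_{\tau_x\wedge\rho}.$$

**Step 1.** By continuity, $R_\rho\ge\phi(m_{\rho-h})$. On $\{R_\rho<\phi(x)\}$ we thus have $m_{\rho-h}<x$, hence $\tau_x+h<\rho$. The definition of $\rho$ then gives

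$$R_{\tau_x+h}<\phi(m_{\tau_x})=\phi(R_{\tau_x}).$$

Applying (2.1) at $\tau_x\wedge\rho$, we obtain

$$\mathbb M[R_\rho<\phi(x)]\le a\,\mathbb M[A_x].\tag{2.3}$$

For $x=y$ this gives $q(a)\ge\phi(y)$.

**Step 2.** Optional sampling yields $\mathbb E^{\mathbb M}[R_\rho\mathbf 1_{A_x}]\le x\,\mathbb M[A_x]$. By (1.3), $\bar q(\mathbb M[A_x])\le x$ whenever $\mathbb M[A_x]>0$. Consequently, $0\le x<\bar q(u)$ implies $\mathbb M[A_x]<u$.

For such $x$, (2.3) gives $q(au)\ge\phi(x)$. Moreover $\mathbb M[m_h\le x]\le u$, because $\rho\ge h$. Letting $x\uparrow\bar q(u)$ proves (2.2). If $\bar q(u)=0$ there is nothing to prove. $\square$

The first inequality in (2.2) uses the constraint only at the dates when wealth reaches a new minimum. The following converse shows that, for suitable strategies, it implies the constraint at all dates.

**Proposition 2.2.** *Consider the Black–Scholes market and let $\delta\in(0,T]$. Let $q:(0,\infty)\to[0,\infty]$ be non-decreasing, with $y:=\bar q(1)\in(0,\infty)$ and*

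$$q(au)\ge\phi(\bar q(u))\qquad\text{for all }u>0.\tag{2.4}$$

*Then there is $Y\in\mathcal Y(y)$, constant after $\delta$, such that $Y_T=q(U)$, where $U$ is $\mathcal F_\delta$-measurable and uniform on $(0,1)$ under $\mathbb Q$. It satisfies $\mathbf C(\phi,h,\Lambda_\delta(a))$ under $\mathbb P$ for every $h\ge\delta$.*

**Proof.** On $[0,\delta)$, let $N$ be the stochastic exponential of $\int_0^\cdot(\delta-r)^{-1/2}(dW_r+\theta\,dr)$. It is a positive continuous $\mathbb Q$-local martingale that tends to $0$ at $\delta$. By Doob's maximal identity (Carraro et al. (2012), Proposition 4.3), for each $t<\delta$ the variable

$$U_t:=N_t\big/\sup_{[t,\delta)}N$$

is uniform and independent of $\mathcal F_t$ under $\mathbb Q$. Put $U:=U_0$ and $Y_t:=\mathbb E^{\mathbb Q}[q(U)|\mathcal F_t]$. By martingale representation, $Y\in\mathcal Y(y)$.

Fix $t<\delta$ and let $u_t:=1/\max_{[0,t]}N$. Then $U=u_t\wedge(U_t/N_t)$, so that

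$$Y_t\le q(u_t)\qquad\text{and}\qquad Y_t\le\bar q(1/N_t).$$

On $\{U_t\ge a\}$, these bounds and (2.4) give

$$Y_T\ge q(u_t)\wedge q(a/N_t)\ge Y_t\wedge\phi\big(\bar q(1/N_t)\big)\ge\phi(Y_t).$$

Hence $\mathbb Q[Y_T<\phi(Y_t)|\mathcal F_t]\le a$. For $t\ge\delta$ this event is empty. Since $Y_{t+h}=Y_T$ for $h\ge\delta$, Lemmas 2.1 and 2.2 complete the proof. $\square$

# 3 Characterization of the Admissible Strategies and of the Value Function

#### Discussion

Take $\theta=0$ and $\phi(x)=x$. For $w<\alpha$, (2.2) reads $q(w)\ge\mathbb E[q(wU/\alpha)]$ with $U$ uniform. When this inequality is iterated, the logarithm of the quantile level performs a random walk with mean step

$$\mathbb E[\log(U/\alpha)]=\log(1/\alpha)-1.$$

If $\alpha<1/e$, the level returns to $[\alpha,1)$, where the constraint at time $0$ bounds $q$ from below. All quantiles are then controlled. If $\alpha>1/e$, the level can escape to $0$, and losses can be hidden in the far tail.

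The same argument under $\mathbb Q$ would require $\Lambda_h(\alpha)<1/e$. A backward induction over short time intervals will remove this dependence on the risk premium.

## 3.1 The extremal quantile function

Fix $a\in(0,1)$ and let $\ell:=\log(1/a)$. The function $z\mapsto\log(1+z)-\ell z$ is strictly concave on $(-1,\infty)$. It vanishes at $0$ with slope $1-\ell$ and tends to $-\infty$ at both ends. For $\beta<1$, the equation

$$(1+z)\,a^z=\beta\tag{3.1}$$

therefore has exactly two roots, $\gamma=\gamma(a,\beta)>0$ and $-s=-s(a,\beta)\in(-1,0)$. Both $\gamma$ and $s$ decrease in $\beta$, and we define them at $\beta=1$ by their limits. We also set

$$\kappa(a,\beta):=\int_a^1w^{s-1}dw,$$

which equals $(1-a^s)/s$ when $s>0$. All three quantities are continuous in $a$.

At $\beta=1$, we have $s>0$ exactly when $a<1/e$, and $\gamma>0$ exactly when $a>1/e$. Moreover $\kappa(a,1)=\min\{1,\ell\}$. Finally, the identity $c=\ell\gamma-\log(1+\gamma)$ and the bounds $0\le\gamma-\log(1+\gamma)\le\gamma^2/2$ give

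$$\gamma\le\frac c{\ell-1}\ \text{ if }a<1/e,\qquad\quad\gamma\ge\sqrt{2c}\ \text{ if }a\ge1/e.\tag{3.2}$$

**Lemma 3.1.** *There is a quantile function $\chi=\chi_{a,\beta}$ with values in $[0,1]$ such that $\chi=1$ on $[a,1)$ and $\chi(au)=\beta\bar\chi(u)$ for $u\in(0,1)$. It has the following properties.*

1. *Let $k>0$. If a quantile function satisfies $q(a)\ge k$ and $q(au)\ge k\wedge\beta\bar q(u)$ on $(0,1)$, then $q\ge k\chi$.*
2. *$\chi(u)\ge u^\gamma$ on $(0,1)$.*
3. *$\bar\chi(1)=\kappa$.*

The proof is given in Appendix B. We extend $\chi$ by $1$ on $[1,\infty)$. For every $k>0$, the two functions

$$q(u)=k(1+\gamma)u^\gamma\qquad\text{and}\qquad q(u)=k\chi(u)\tag{3.3}$$

then satisfy (2.4) with $\phi(x)=\beta x$, and hence with any smaller floor.

**Proposition 3.1.** *Let $Y\ge0$ be a continuous $\mathbb M$-supermartingale with $Y_0>0$, constant after $T$ and satisfying $\mathbf C(\beta x,h,a)$ under $\mathbb M$. Then $Y$ never vanishes and, for all stopping times $\tau$ and $u\in(0,1]$,*

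$$\mathbb M\Big[\min_{[\tau,\tau+h]}Y<(au)^\gamma\,Y_\tau\,\Big|\,\mathcal F_\tau\Big]\le u,\tag{3.4}$$

$$\mathbb E^{\mathbb M}\big[(\beta Y_\tau-Y_{\tau+h})^+\,\big|\,\mathcal F_\tau\big]\le\beta(1-\kappa)Y_\tau.\tag{3.5}$$

*If $a<1/e$, then with $K_a:=(\ell+1)/(\ell-1)$,*

$$\mathbb E^{\mathbb M}\Big[\log\Big(Y_\tau\big/\min_{[\tau,\tau+h]}Y\Big)\,\Big|\,\mathcal F_\tau\Big]\le K_a\,c.\tag{3.6}$$

**Proof.** Let $A\in\mathcal F_\tau$ be a non-null subset of $\{Y_\tau>0\}$. Apply Proposition 2.1 to $R_t:=Y_{\tau+t}/Y_\tau$, under $\mathbb M[\,\cdot\,|A]$ and in the filtration $(\mathcal F_{\tau+t})$. Lemma 3.1 with $k=\beta$ gives $q\ge\beta\chi$, and therefore

$$\bar q(u)\ge\frac{\beta u^\gamma}{1+\gamma}=(au)^\gamma.$$

Since $A$ is arbitrary, (2.2) proves (3.4) on $\{Y_\tau>0\}$. Letting $u\downarrow0$ for $\tau=0,h,2h,\dots$ shows that $Y>0$.

The process $(\beta-R)^+$ is a submartingale and $\rho\ge h$. The mean of $(\beta-R_h)^+$ is thus at most $\int_0^1(\beta-q)^+\le\beta(1-\kappa)$, which gives (3.5).

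By (3.4), the logarithm in (3.6) exceeds $\gamma(\ell+x)$ with conditional probability at most $e^{-x}$, for all $x\ge0$. Its conditional mean is at most $\gamma(\ell+1)$, and (3.2) applies. $\square$

**Proposition 3.2.** *In the Black–Scholes market,*

$$g\,\kappa(\Lambda_T(\alpha),\beta)\le v(p)\le g\,\kappa(\alpha,\beta).$$

**Proof.** Let $Y\in\mathcal U(y,p)$ and $a:=\Lambda_T(\alpha)$. By Lemmas 2.1 and 2.2, $\mathbb Q[Y_T<g]\le a$ and $Y$ satisfies $\mathbf C(g\wedge\beta x,T,a)$ under $\mathbb Q$. In Proposition 2.1 with $h=T$ we have $Y_\rho=Y_T$. By Lemma 3.1, the $\mathbb Q$-quantile function of $Y_T$ dominates $g\chi_{a,\beta}$. Hence $y\ge g\kappa(a,\beta)$.

Now let $a<\alpha$ and choose $\delta\le T$ with $\Lambda_\delta(a)\le\alpha$. Apply Proposition 2.2 to $q=g\chi_{a,\beta}$. The resulting process starts from $g\kappa(a,\beta)$ and satisfies the conditional part of (H). Moreover,

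$$\mathbb P[Y_T<g]\le\mathbb P[U<a]\le\Lambda_\delta(a)\le\alpha.$$

Letting $a\uparrow\alpha$ gives the upper bound. $\square$

## 3.2 Characterization of the critical confidence level

**Theorem 3.1** (Main Result - The critical level).

1. *Let $p>1-1/e$. There is a constant $K$, depending only on $(p,\theta,h,T)$, with the following property. For all $\beta\in(0,1]$, all $Y\in\mathcal S_\theta$ satisfying (L), all stopping times $\tau\le T$ and all $x>0$,*
$$\mathbb P\Big[\max_{t\in[\tau,T]}\big|\log(Y_t/Y_\tau)\big|>c\,x\ \Big|\ \mathcal F_\tau\Big]\le Ke^{-x/K}.\tag{3.7}$$
*If $Y$ is a wealth process, then also*
$$\mathbb E\Big[\int_\tau^T|\sigma_t/Y_t|^2dt\ \Big|\ \mathcal F_\tau\Big]\le Kc^2.\tag{3.8}$$
*In particular, $Y$ is constant if $\beta=1$.*

2. *If $\Lambda_h(\alpha)<1/e$, the same estimates hold on $[\tau,\tau+h]$ with $K$ depending only on $p$ and $\theta\sqrt h$.*

3. *Consider the Black–Scholes market, with any $\theta$, $h$ and $T$. If $p\le1-1/e$, no constant $K$ satisfies (3.7) for all $\beta$ and all wealth processes obeying (L). If $p<1-1/e$, some wealth process satisfies (L) with $\beta=1$ although $\mathbb P[Y_T<\varepsilon]>0$ for every $\varepsilon>0$.*

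**Proof.** Let $Y\in\mathcal S_\theta$ satisfy (L). By Lemmas 2.1 and 2.2, it satisfies $\mathbf C(\beta x,h,\Lambda_h(\alpha))$ under $\mathbb Q$. Hence $Y>0$ by Proposition 3.1.

In parts (1) and (2) we may assume $c>0$. Indeed, (L) with $\beta=1$ implies (L) for all $\beta<1$, and letting $c\downarrow0$ in the estimates shows that $Y$ is constant. For stopping times $\tau\le\tau'$, write

$$I(\tau,\tau'):=\log\Big(Y_\tau\big/\min_{[\tau,\tau']}Y\Big),\qquad S(\tau,\tau'):=\max_{t\in[\tau,\tau']}|\log(Y_t/Y_\tau)|.$$

**Step 1.** We show that a bound on losses also bounds gains: for $z>0$,

$$\mathbb Q[S(\tau,\tau')\ge z\,|\,\mathcal F_\tau]\le\frac2z\,\mathbb E^{\mathbb Q}[I(\tau,\tau')\,|\,\mathcal F_\tau].\tag{3.9}$$

Let $R:=Y/Y_\tau$, and let $\zeta$ be the first time after $\tau$ at which $R=e^z$, capped at $\tau'$. The supermartingale property and the inequality $1-r\le\log(1/r)$ give

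$$z\,\mathbb Q[R_\zeta=e^z|\mathcal F_\tau]\le\mathbb E^{\mathbb Q}[(R_\zeta-1)^+|\mathcal F_\tau]\le\mathbb E^{\mathbb Q}[(1-R_\zeta)^+|\mathcal F_\tau]\le\mathbb E^{\mathbb Q}[I(\tau,\tau')|\mathcal F_\tau].$$

Markov's inequality bounds the probability of $\{I(\tau,\tau')\ge z\}$ in the same way, and (3.9) follows.

**Step 2.** Assume $\alpha<1/e$. For $b\in[0,T]$, let $D(b)\in[0,\infty]$ be the smallest constant such that

$$\mathbb E^{\mathbb Q}[I(\tau,T)|\mathcal F_\tau]\le D(b)$$

for all stopping times $\tau$ with values in $[b,T]$. We prove that $D(0)\le K_1c$ for some $K_1=K_1(p,\theta,h,T)>0$.

Choose $\eta>0$ and $\delta\in(0,h]$ such that $a:=\Lambda_\delta(\alpha+\eta)<1/e$. Define $\varepsilon>0$ by $\Lambda_T(\varepsilon)=\eta$. These choices do not involve $Y$ or $\beta$.

Suppose that $D(b)<\infty$, and put $b':=(b-\delta)^+$ and $z:=2(D(b)+c)/\varepsilon$. By (3.9) and Lemma 2.1,

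$$\mathbb P[S(b,T)\ge z\,|\,\mathcal F_b]\le\eta.$$

Let $\tau$ take its values in $[b',b]$, so that $\tau+h\ge b$. If $Y_b<e^{-c-z}Y_\tau$, then either $Y_{\tau+h}<e^{-c}Y_\tau$ or $Y_{\tau+h}>e^zY_b$. The second case implies $S(b,T)\ge z$. Therefore

$$\mathbb P[Y_b<e^{-c-z}Y_\tau\,|\,\mathcal F_\tau]\le\alpha+\eta.$$

This event belongs to $\mathcal F_{\tau+\delta}$, so its conditional probability under $\mathbb Q$ is at most $a$. In other words, the supermartingale $(Y_{(b'+t)\wedge b})_{t\ge0}$ satisfies $\mathbf C(e^{-c-z}x,\delta,a)$ under $\mathbb Q$. By (3.6),

$$\mathbb E^{\mathbb Q}[I(\tau,b)\,|\,\mathcal F_\tau]\le K_a(c+z).$$

For a stopping time with values in $[b',T]$, we have $I(\tau,T)\le I(\tau\wedge b,b)+I(\tau\vee b,T)$. Hence

$$D(b')\le D(b)+K_a\big(c+2(D(b)+c)/\varepsilon\big).$$

Starting from $D(T)=0$, we obtain the claim after $\lceil T/\delta\rceil$ iterations.

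**Step 3.** We prove (3.7) by the John–Nirenberg iteration. Let $z:=4K_1c$ and $\tau_0:=\tau$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which $|\log(Y/Y_{\tau_n})|=z$, with $\inf\emptyset=\infty$.

By Steps 1 and 2, $\mathbb Q[\tau_n\le T|\mathcal F_\tau]\le2^{-n}$. By continuity, $S(\tau,T)>nz$ implies $\tau_n\le T$. The Cauchy–Schwarz inequality, applied to the density of $\mathbb P$ with respect to $\mathbb Q$, gives

$$\mathbb P[S(\tau,T)>nz\,|\,\mathcal F_\tau]\le e^{\theta^2T/2}\,2^{-n/2},\qquad n\ge0.$$

This proves (3.7).

**Step 4.** We prove (3.8). Let $\pi:=\sigma/Y$ and $M:=\int_\tau^\cdot\pi^\top dW$. By Itô's formula and the Standing Assumption,

$$L:=\log(Y/Y_\tau)=M+\theta\int_\tau^\cdot|\pi_t|\,dt-A,$$

where $A$ is non-decreasing and $A_\tau=0$. Let $\zeta$ be the first time at which $\langle M\rangle=n$, capped at $T$. Write $\|\xi\|:=\mathbb E[\xi^2|\mathcal F_\tau]^{1/2}$, and set $\mathsf m:=\|M_\zeta\|$ and $\mathsf l:=\|S(\tau,T)\|$. Then

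$$\Big\|\theta\int_\tau^\zeta|\pi_t|dt\Big\|\le\theta\sqrt T\,\mathsf m,\qquad\|A_\zeta\|\le\mathsf l+(1+\theta\sqrt T)\,\mathsf m.$$

Take conditional expectations in $\langle M\rangle_\zeta=L_\zeta^2-2\int_\tau^\zeta L\,dL$. The integral against $M$ has zero mean, because $S(\tau,T)\in L^2$ and $\langle M\rangle_\zeta\le n$. We obtain

$$\mathsf m^2\le3\,\mathsf l^2+2(1+2\theta\sqrt T)\,\mathsf l\,\mathsf m.$$

Thus $\mathsf m$ is at most a constant times $\mathsf l$, and $\mathsf l$ is at most a constant times $c$ by (3.7). Letting $n\to\infty$ completes the proof of part (1).

**Step 5.** If $a:=\Lambda_h(\alpha)<1/e$, then (3.6) applies directly under $\mathbb Q$ on every window of length $h$. This replaces Step 2, with $K_1=K_a$. Steps 3 and 4, run on $[\tau,\tau+h]$, involve only $\theta\sqrt h$ in place of $\theta\sqrt T$. This proves part (2).

**Step 6.** Let $\alpha\ge1/e$. For $a<\alpha$, choose $\delta\le h$ with $\Lambda_\delta(a)\le\alpha$. By Proposition 2.2 and (3.3), some wealth process satisfies (L) and

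$$Y_T=y(1+\gamma)U^\gamma,\qquad\gamma=\gamma(a,\beta).$$

Let $\beta<1$. By (3.2) and continuity in $a$, we can choose $a$ so that $\gamma\ge\sqrt c$. On $\{U\le e^{-2}\}$ we then have $\log(Y_T/y)<-\gamma\le-\sqrt c$. By Lemma 2.1, the $\mathbb P$-probability of this event is at least $\Lambda_T^{-1}(e^{-2})>0$. This contradicts (3.7) with $\tau=0$ and $x=c^{-1/2}$ as $c\downarrow0$.

Finally, if $\alpha>1/e$ and $\beta=1$, choose $a\in(1/e,\alpha)$. Then $\gamma>0$, which proves the last assertion. $\square$

**Remark 3.1.** Part (2) gives $\mathbb E\int_0^T|\sigma_t/Y_t|^2dt\le K\lceil T/h\rceil c^2$. The frozen-portfolio computation of Cuoco et al. (2008) leads to a cap of order $c/\sqrt h$ on the volatility of the fund. When $\Lambda_h(\alpha)<1/e$, the exact constraint thus implies a cap of the same order in mean square.

**Theorem 3.2** (Main Result - Reduction to the almost sure constraint).

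1. *Let $p>1-1/e$. There is $K=K(p,\theta,T)$ such that, in any market, every $Y\in\mathcal U(y,p)$ satisfies*
$$\mathbb P\Big[\min_{[0,T]}Y<g\,e^{-cx}\Big]\le Ke^{-x/K},\qquad x>0.\tag{3.10}$$
*If $\beta=1$, then $\mathcal U(y,p)=\mathcal U_1(y)$ and $V(y,p)=V_1(y)$. In the Black–Scholes market, for all $\beta\in(0,1]$,*
$$V_1(y)\le V(y,p)\le V_1(y+Kgc).\tag{3.11}$$

2. *Let $p<1-1/e$ and $\beta=1$. In the Black–Scholes market, $v(p)\le g\log\frac1{1-p}<g$, whereas $\mathcal U_1(y)=\emptyset$ for all $y<g$.*

**Proof.** (1) The process $\tilde Y:=Y\wedge g$ belongs to $\mathcal S_\theta$. It satisfies (L) with $h=T$, because $Y_T\ge g\wedge\beta Y_t$ implies $\tilde Y_T\ge\beta\tilde Y_t$.

Take $K$ from Theorem 3.1 and $x_0$ such that $Ke^{-x_0/K}<p$. Since $\mathbb P[\tilde Y_T=g]\ge p$, (3.7) forces $\log(g/\tilde Y_0)\le cx_0$. A second application of (3.7) gives (3.10), with a larger $K$.

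If $c=0$, letting $x\to\infty$ yields $Y\ge g$. The inclusion $\mathcal U_1(y)\subset\mathcal U(y,p)$ always holds, so the two sets coincide.

In the Black–Scholes market, (3.10) bounds the $L^2(\mathbb P)$-norm of $(g-Y_T)^+$ by a constant times $gc$. By the Cauchy–Schwarz inequality, after enlarging $K$,

$$\mathbb E^{\mathbb Q}[Y_T\vee g]\le y+Kgc.$$

Replicating $Y_T\vee g$ and keeping any remaining capital in cash gives an element of $\mathcal U_1(y+Kgc)$ whose terminal value dominates $Y_T$. This proves (3.11).

(2) The bound on $v$ follows from Proposition 3.2, since $\kappa(\alpha,1)=\log(1/\alpha)<1$. If $Y_T\ge g$ a.s., then $y\ge\mathbb E^{\mathbb Q}[Y_T]\ge g$. $\square$

**Remark 3.2.** Suppose $p=1-1/e$ and $\beta=1$. If $\theta=0$, then $\gamma=0$, and (3.4) applied to the supermartingale $Y\wedge g$ shows that it is constant. Hence $\mathcal U(y,p)=\mathcal U_1(y)$ still holds. We do not settle this equality at the critical level when $\theta>0$.

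**Remark 3.3.** The following examples, in the fair market with $h=T$ and $\beta=1$, show the role of the hypotheses. They apply to every $p<1$.

1. *The monitoring dates must be dense.* If they miss an interval, the manager can replicate within it a claim worth $y/p$ with probability $p$ and $0$ otherwise. All the remaining constraints hold, and ruin has probability $1-p$. The same bet made through a jump shows that path continuity is needed.

2. *Wealth must be bounded below.* Choose $r\in(0,1)$ with $(1-r)\alpha^{-r}\le1$, and let $q(u):=y+1-(1-r)u^{-r}$. Then $q(\alpha u)\ge y+1-u^{-r}=\bar q(u)$. The proof of Proposition 2.2, with $\phi(x)=x$, produces a non-constant continuous martingale that satisfies (L) and is unbounded below.

## 3.3 Characterization in the absence of a risk premium

In this subsection $\theta=0$, and $\gamma$, $s$, $\kappa$ and $\chi$ are evaluated at $(\alpha,\beta)$. The conditional expected shortfall $\mathrm{ES}_p[\xi|\mathcal F_\tau]$ of a loss $\xi$ is the average of its conditional quantiles above the level $p$.

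**Theorem 3.3** (Sharp constants). *Let $\theta=0$ and let $Y$ be a wealth process satisfying (L). For all stopping times $\tau$ and $u\in(0,1]$,*

$$\mathbb P\Big[\min_{[\tau,\tau+h]}Y<(\alpha u)^\gamma Y_\tau\,\Big|\,\mathcal F_\tau\Big]\le u.\tag{3.12}$$

*If $s>0$, that is, if $\beta<1$ or $p>1-1/e$, then*

$$\mathrm{ES}_p[Y_\tau-Y_{\tau+h}\,|\,\mathcal F_\tau]\le\frac{1/s-p}{1-p}\,(1-\beta)Y_\tau.\tag{3.13}$$

*In the fair market, $(\alpha u)^\gamma$ cannot be replaced in (3.12) by $Cu^{\gamma'}$ with $C>0$ and $\gamma'<\gamma$. Equality holds in (3.13) at $\tau=0$ for a wealth process with withdrawals allowed ($\mu\le0$).*

**Proof.** Inequality (3.12) is (3.4). For (3.13), use

$$\mathrm{ES}_p[\xi|\mathcal F_\tau]\le k+\alpha^{-1}\mathbb E[(\xi-k)^+|\mathcal F_\tau]\qquad\text{with }k=(1-\beta)Y_\tau.$$

Since $\beta\alpha^s=1-s$, we have $\beta(1-\kappa)=(1-\beta)(1/s-1)$. Now (3.5) gives (3.13).

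By Proposition 2.2 with $a=\alpha$ and $\delta=h$, the payoff $Y_h=y(1+\gamma)U^\gamma$ is compatible with (L). The exponent is therefore optimal.

For the last claim, let $Y$ decrease linearly from $y$ to $\beta\kappa y$ on $[0,h/2]$. On $[h/2,h]$, follow the strategy of Proposition 2.2 for $q=\beta y\chi$. For $t\le h/2$, we have $Y_{t+h}=\beta y\ge\beta Y_t$ with conditional probability at least $p$. At later dates (L) holds by Proposition 2.2. The expected shortfall is

$$y-\beta y\bar\chi(\alpha)=(1-\beta)y+\beta(1-\kappa)y/\alpha,$$

which is the right-hand side of (3.13). $\square$

**Remark 3.4.**

1. The ratio $(1/s-p)/(1-p)$ increases with $\beta$ and stays bounded as $\beta\uparrow1$ exactly when $p>1-1/e$. Its supremum is then given by the positive root of $1-s=(1-p)^s$. For $p=0.99$, $s\approx0.98950$ and the supremum is below $2.07$. For $p=0.95$ it is below $2.28$.

2. Expected shortfall is subadditive and dominates VaR. If several funds satisfy (L) with $\theta=0$ and the same $h$ and $p>1-1/e$, the VaR of their sum is therefore at most this supremum times the sum of their limits.

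3. For a martingale, $h=T$ and $\gamma>0$, (3.12) bounds $\mathbb E[(Y_\tau/Y_T)^r|\mathcal F_\tau]$ for $0<r<1/\gamma$. The power example excludes $r=1/\gamma$. This identifies the exact range of Muckenhoupt conditions implied by (L).

We finally solve the problem (H). Let $\mathcal Q(y)$ be the set of quantile functions $q\ge0$ such that

$$\bar q(1)\le y,\qquad q(\alpha)\ge g,\qquad q(\alpha u)\ge g\wedge\beta\bar q(u)\quad\text{for all }u\in(0,1).$$

**Theorem 3.4** (Main Result - Characterization of $v$ and $V$). *Consider the fair market.*

1. *For every $Y\in\mathcal U(y,p)$, the quantile function of $Y_T$ belongs to $\mathcal Q(y)$. Conversely, every $q\in\mathcal Q(y)$ with $\bar q(1)=y$ arises in this way.*

2. *The set $\mathcal U(y,p)$ is non-empty if and only if $y\ge v(p)=g\kappa$. Explicitly, for $\beta<1$,*
$$v(p)=g\,\frac{1-(1-p)^s}{s},\qquad\text{where }s\in(0,1)\text{ solves }1-s=\beta(1-p)^s,$$
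*and for $\beta=1$,*
$$v(p)=g\min\Big\{1,\log\frac1{1-p}\Big\}.$$

3. *Let $f$ be right-continuous with $f(x)/x\to0$ as $x\to\infty$, and let $y\ge v(p)$. Then*
$$V(y,p)=\max_{q\in\mathcal Q(y)}\int_0^1f(q(u))\,du.$$
*Some maximizer has mean $y$, and the corresponding strategy of Proposition 2.2 is optimal.*

**Proof.** (1) Necessity is Proposition 2.1 with $h=T$, together with $\mathbb P[Y_T<g]\le\alpha$.

For the converse, extend $q$ by $+\infty$ on $[1,\infty)$. For $u\ge1$ we have $q(\alpha u)\ge g$, so (2.4) holds for all $u>0$, with $a=\alpha$ and $\phi(x)=g\wedge\beta x$. Proposition 2.2 provides the strategy, and $\mathbb P[Y_T\ge g]\ge\mathbb P[U\ge\alpha]=p$.

(2) The floor $g\wedge\beta x$ is $1$-Lipschitz. Adding the constant $y-\bar q(1)$ to $q\in\mathcal Q(y)$ therefore gives an element of $\mathcal Q(y)$ with mean $y$. By part (1), $\mathcal U(y,p)$ is non-empty exactly when $\mathcal Q(y)$ is.

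By Lemma 3.1, every element of $\mathcal Q(y)$ dominates $g\chi$, whose mean is $g\kappa$. Moreover, $g\chi\in\mathcal Q(y)$ as soon as $y\ge g\kappa$. This proves the claim.

(3) Since $f$ is non-decreasing, the same shift shows that $V(y,p)$ is the supremum of $\int_0^1f(q)$ over $\mathcal Q(y)$. Let $(q_n)$ be a maximizing sequence. As $q_n(u)\le y/(1-u)$, Helly's theorem gives a subsequence converging to a quantile function $q$ at its continuity points.

We have $\limsup q_n\le q$ everywhere by right-continuity, $\bar q_n(u)\to\bar q(u)$ for $u<1$ by dominated convergence, and $\bar q(1)\le y$ by Fatou's lemma. Hence $q\in\mathcal Q(y)$.

The functions $f(q_n)$ are uniformly integrable, because $f(x)=o(x)$ and $\int_0^1q_n\le y$. Since $f$ is upper semi-continuous, $q$ is a maximizer. Shifting it to have mean $y$ and applying part (1) completes the proof. $\square$

# A Proofs of Lemmas 2.1 and 2.2

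**Proof of Lemma 2.1.** Let $e_t:=\sigma_t/|\sigma_t|$, replaced by a fixed unit vector when $\sigma_t=0$. Then $B:=\int e^\top dW$ is a Brownian motion and

$$dY_t=|\sigma_t|(dB_t+\theta\,dt)-(\theta|\sigma_t|-\mu_t)\,dt.$$

By Girsanov's theorem, $Y$ is a non-negative local $\mathbb Q$-supermartingale, hence a $\mathbb Q$-supermartingale. In the Black–Scholes market, $dY=\sigma(dW+\theta\,dt)$, so $B=W$ also works.

On $\{\tau\ge T\}$ the two inequalities are trivial. On $\{\tau<T\}$, put $\delta':=\delta\wedge(T-\tau)$. Given $\mathcal F_\tau$, the conditional density of $\mathbb Q$ on $\mathcal F_{\tau+\delta}$ is

$$\exp\big(-\theta\sqrt{\delta'}\,Z-\theta^2\delta'/2\big),$$

where $Z$ is standard normal under $\mathbb P$. By the Neyman–Pearson lemma, among the events of conditional $\mathbb P$-probability $a$, the event $\{Z\le\Phi^{-1}(a)\}$ has the largest conditional $\mathbb Q$-probability. That probability is $\Lambda_{\delta'}(a)\le\Lambda_\delta(a)$.

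The second inequality follows by exchanging $\mathbb P$ and $\mathbb Q$, and replacing $B$ with the $\mathbb Q$-Brownian motion $-(B_t+\theta t)$. $\square$

**Proof of Lemma 2.2.** Write $E_\tau:=\{Y_{\tau+h}<\phi(Y_\tau)\}$. This event does not meet $\{\tau\ge T\}$, so we may assume $\tau\le T$ and add $T$ to the dense set.

Choose stopping times $\tau_n\downarrow\tau$, each taking finitely many values in that set. Then (2.1) holds at each $\tau_n$. By continuity of $Y$ and $\phi$, we have $\mathbf 1_{E_\tau}\le\liminf_n\mathbf 1_{E_{\tau_n}}$. For $A\in\mathcal F_\tau$, Fatou's lemma gives

$$\mathbb M[A\cap E_\tau]\le\liminf_n\mathbb M[A\cap E_{\tau_n}]\le a\,\mathbb M[A].\qquad\square$$

# B Proof of Lemma 3.1

For a non-decreasing function $\psi:(0,1)\to[0,1]$, define

$$(\mathsf T\psi)(w):=\begin{cases}\beta\,\bar\psi(w/a),&w<a,\\ 1,&w\ge a.\end{cases}$$

The operator $\mathsf T$ is order-preserving and maps this class of functions into itself. By monotone convergence, $\mathsf T^n0$ increases to a fixed point $\chi$. This function is continuous on $(0,a)$ and equal to $1$ on $[a,1)$, so it is a quantile function.

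**Step 1.** Let $q$ be as in part (1) and $\psi:=1\wedge(q/k)$. Then $\psi\ge\mathsf T\psi$. Hence $\psi\ge\mathsf T^n0$ for all $n$, and $q\ge k\chi$.

**Step 2.** Let $\beta<1$. Then $\mathsf T$ is a contraction for the supremum norm. By (3.1), the function $\psi_0(w):=w^\gamma$ satisfies $\mathsf T\psi_0=\psi_0$ on $(0,a)$, while $\mathsf T\psi_0\ge\psi_0$ on $[a,1)$. Thus $\chi=\lim_n\mathsf T^n\psi_0\ge\psi_0$, which is part (2).

**Step 3.** Still with $\beta<1$, multiply the identity $\chi(au)=\beta\bar\chi(u)$ by $u^{s-1}$ and integrate over $(0,1)$. By Fubini's theorem,

$$a^{-s}\int_0^aw^{s-1}\chi(w)\,dw=\frac\beta{1-s}\int_0^1(w^{s-1}-1)\chi(w)\,dw.$$

All integrals are finite because $s>0$, and $\beta/(1-s)=a^{-s}$ by (3.1). After cancellation,

$$\int_0^1\chi(w)\,dw=\int_a^1w^{s-1}\chi(w)\,dw=\kappa,$$

which is part (3).

**Step 4.** The functions $\mathsf T^n0$ are non-decreasing in $n$ and in $\beta$, and continuous in $\beta$. Exchanging the two monotone limits gives $\chi_{a,\beta}\uparrow\chi_{a,1}$ as $\beta\uparrow1$. Parts (2) and (3) therefore extend to $\beta=1$. $\square$
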